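# Distributed Power Control in MANETs with Outages: The Optimal Approximation Ratio for the Lost Goodput

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backpressure control of an ad-hoc network with retransmissions calls for powers and rates that maximize a weighted sum of goodputs. For this nonconvex problem, the pricing game of Giovanidis and Stańczak certifies only the necessary optimality conditions. We add a global guarantee and prove matching lower bounds. The setting is Rayleigh fading with $N$ given links, arbitrary gains and weights, finite rate sets, and power intervals whose endpoints differ by a factor of at most $R$. Quality is measured by the lost goodput, the weighted shortfall from the highest rates. A deterministic distributed algorithm loses at most $(1+o(1))\ln R/\ln\ln R$ times as much as the global optimum, after a number of rounds that depends only on $R$. It keeps this guarantee while approaching the Karush-Kuhn-Tucker points. With one broadcast price per link and step, twice this ratio is reached in $O(\ln^3R)$ rounds. The leading constant $1$ cannot be improved with $o(\ln N)$ rounds of communication between interfering links. Under the Unique Games Conjecture, improving the ratio by more than a constant factor is NP-hard, even centrally.

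## I. Introduction

Consider a Mobile Ad-hoc Network (MANET) in which packets lost to fading are retransmitted hop by hop. The backpressure policy [2], [3] stabilizes its queues whenever possible, provided that every slot is scheduled to maximize a weighted sum of goodputs. Giovanidis and Stańczak [1] treated this scheduling problem as a game between powers and interference prices. For given links and fixed rates, their main result identifies the Nash equilibria with the Karush-Kuhn-Tucker (KKT) points, and appeals to supermodularity to reach one of them. The distance from the global optimum was examined only by simulation, and variable rates were left open.

Related work does not bound this distance for arbitrary gains. In [4] pricing is globally optimal for a class of utilities that are concave in the logarithmic powers, which goodput is not. In [5] the largest outage probability is minimized, rather than a weighted sum. The surrogate methods of [6], for outage-constrained rates, and of [7], for the weighted sum rate, guarantee stationarity. The global methods of [8], [9] have no polynomial bound on their running time. The constant-factor results of [10], [11] concern link selection under geometric path loss.

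We measure a schedule by its *lost goodput*, defined in Section II. If the optimum delivers a fraction $1-\eta$ of the offered weighted rate, a ratio $\rho'$ means that at least $1-\rho'\eta$ is delivered. The guarantee is thus informative when $\eta<1/\rho'$. Let $R$ bound the dynamic range of the powers, and put
$$\rho(R)=\ln R/\ln\ln R .$$
Section III shows that an equilibrium of the game in [1] can have ratio $R/10$, and that the lattice property asserted there fails. After the preparations of Section IV, Section V gives distributed algorithms with ratios $(2+o(1))\rho(R)$ and $(1+o(1))\rho(R)$. They choose rates and powers jointly, and their round counts do not depend on the network size, the gains or the weights. For fixed rates they converge to an equilibrium of the game in [1] that obeys the same bound.

Section VI shows that $\rho(R)$ is the right answer. For distributed algorithms with $o(\ln N)$ rounds this holds unconditionally, including the leading constant. For polynomial-time algorithms it holds up to a constant factor, assuming $\mathrm P\ne\mathrm{NP}$ and the Unique Games Conjecture [12], a proof of which is given in the recent preprint [13]. To our knowledge, neither the upper nor the lower bounds were known.

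## II. Model under Study

There are $N$ links with weights $w_n\ge0$, not all zero. The mean gain from transmitter $m$ to receiver $n$ is $G_{nm}\ge0$, with $G_{nn}>0$, and the noise power is $\sigma_n^2>0$. We make three assumptions.

1. The links are given, as they are in [1] once each node has picked a receiver.
2. The power vector $p$ lies in $\Pi=\prod_n[P_n^{\min},P_n^{\max}]$, where $0<P_n^{\min}\le P_n^{\max}\le RP_n^{\min}$ and $R>e$.
3. Link $n$ picks its rate from a finite set $\mathcal M_n\subset(0,\infty)$ with largest element $\hat\mu_n$. Fixed rates correspond to $|\mathcal M_n|=1$.

Write $D=\ln R$ and $x_n=\ln p_n$. Functions of $p$ are also regarded as functions of $x$. All $o(1)$ terms refer to $R\to\infty$ and are uniform over networks. With the index $0$ standing for noise, set
$$r_{n0}=\frac{\sigma_n^2}{G_{nn}p_n},\qquad r_{nm}=\frac{G_{nm}p_m}{G_{nn}p_n},\qquad z_n=r_{n0}+\sum_{m\ne0,n}r_{nm}.$$
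Under independent Rayleigh fading, the success probability at rate $\mu$ is [5]
$$q_n(p,\mu)=e^{-\gamma r_{n0}}\prod_{m\ne0,n}(1+\gamma r_{nm})^{-1},\qquad\gamma=e^\mu-1. \tag{1}$$

The maximum goodput of link $n$ is $g_n(p)=\max_{\mu\in\mathcal M_n}\mu q_n(p,\mu)$. The scheduling problem is to maximize $\sum_nw_ng_n(p)$ over $\Pi$. Equivalently, with $W=\sum_nw_n\hat\mu_n$, it is to minimize the *lost goodput*
$$L(p)=W-\sum_nw_ng_n(p).$$
Its minimum is $L^*>0$. A *KKT point* is a pair $(p,\mu)$ in which each $\mu_n$ attains $g_n(p)$, and $p$ satisfies the KKT conditions of the problem with these rates held fixed.

Links $m$ and $n$ are *neighbors* if $G_{nm}+G_{mn}>0$. In a *distributed algorithm*, each link initially knows $R$, its own parameters, and the gains to and from its neighbors. In each round it exchanges messages with its neighbors.

## III. Equilibria of the Power-Price Game

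By [1, Th. 5], the equilibrium power vectors of the power-price game are the KKT points for fixed rates. According to [1, Th. 4], the game is supermodular and has a least equilibrium. The latter claim does not hold in general, so convergence needs a different argument.

**Theorem 1.** *For every $R\ge4$ there is a network with two links and fixed rates in which no equilibrium is least, and some equilibrium has $L\ge RL^*/10$.*

*Proof.* Take $\mu=\ln2$, $\Pi=[1,R]^2$, $G_{11}=G_{22}=G_{12}=1$, $G_{21}=R$, $w_1\mu=R/4$ and $w_2\mu=1$. Without noise, the weighted goodput depends only on $t=p_2/p_1$ and equals
$$\frac{R}{4(1+t)}+\frac{t}{t+R}.$$
Its derivative has the sign of $t+2-R$. Hence $(1,R)$ and $(R,1)$ are KKT points. The only feasible vector below both is $(1,1)$, which is not one. Moreover $L(1,R)>R/5$ and $L(R,1)<5/4$. All these inequalities and sign conditions are strict, so they persist for small positive noise. ∎

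## IV. Properties of the Lost Goodput

**Theorem 2.** *Every link $n$ has the following properties.*

- **P.1** *For fixed $\mu\in\mathcal M_n$, the function $w_n(\hat\mu_n-\mu q_n)$ is nonnegative, nondecreasing and concave in the vector $r_n=(r_{nm})_{m\ne n}\ge0$.*
- **P.2** *There are finitely many positive pairs $(c_j,b_j)$, $j\in\mathcal J_n$, determined by $w_n$ and $\mathcal M_n$, such that with $y_j=b_jz_n$,*
$$\sum_{j\in\mathcal J_n}c_j\frac{y_j}{1+y_j}\ \le\ w_n(\hat\mu_n-g_n)\ \le\ \sum_{j\in\mathcal J_n}c_j\min(1,y_j).$$

*Proof.* By (1), $\ln q_n$ is convex and nonincreasing in $r_n$. So is $q_n$, which gives P.1.

Equation (1) also yields the bounds $e^{-\gamma z_n}\le q_n\le(1+\gamma z_n)^{-1}$ of [5], and therefore
$$\frac{\gamma z_n}{1+\gamma z_n}\le1-q_n\le\min(1,\gamma z_n). \tag{2}$$
Let $h(z)=w_n\min_{\mu\in\mathcal M_n}\{\hat\mu_n-\mu+\mu\min(1,\gamma z)\}$. This function is concave, piecewise linear and eventually constant, and $h(0)=0$. Thus $h(z)=\sum_jc_j\min(1,b_jz)$, with one term per breakpoint. The upper bound in P.2 follows from (2).

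For the lower bound, let $Y\ge0$ have $\mathbb P(Y>y)=(1+y)^{-2}$. Then $\mathbb E\min(1,uY)=u/(1+u)$ for $u\ge0$. A minimum of expectations is at least the expectation of the minimum. So (2) gives $w_n(\hat\mu_n-g_n)\ge\mathbb Eh(z_nY)$, as required. ∎

From now on, sums over $j$ run over the terms of all links. Let $p^*$ minimize $\underline L=\sum_jc_jy_j/(1+y_j)$ on $\Pi$, and write $y_j^*=y_j(p^*)$. By P.2, $\underline L(p^*)\le L^*$.

## V. The Scheduling Problem

### A. The Price Iteration

Let $\Psi=\sum_n\psi_n(r_n)$, where each $\psi_n$ is smooth, nonnegative, nondecreasing and concave. Put
$$t_{nm}=r_{nm}\frac{\partial\psi_n}{\partial r_{nm}},\qquad A_n=t_{n0}+\sum_{m\ne0,n}t_{nm},\qquad B_n=\sum_{m\ne0,n}t_{mn}.$$
Here $A_n$ is the marginal benefit of link $n$, and $B_n$ is the total price charged by its neighbors. We have $\partial\Psi/\partial x_n=B_n-A_n$. All links update simultaneously by
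$$p_n^+=\Big[p_n\,(A_n/B_n)^{1/4}\Big]_{P_n^{\min}}^{P_n^{\max}}. \tag{3}$$
The brackets denote projection onto the interval. We read $0/0$ as $1$, and $A/0$ as $\infty$ for $A>0$.

The next proof uses the standard separable majorization of posynomials [14]. Measuring steps in the maximum norm is familiar from matrix scaling [15].

**Lemma 1.** *If $x+v$ is feasible and $\|v\|_\infty\le1/2$, then*
$$\Psi(x^+)\le\Psi(x)+\nabla\Psi(x)\cdot v+4\|v\|_\infty^2\Psi(x).$$

*Proof.* Put $v_0=0$. Concavity and the inequality $e^{v_m-v_n}\le(e^{2v_m}+e^{-2v_n})/2$ give, for every $v$,
$$\Psi(x+v)-\Psi(x)\le\sum_{n,m}t_{nm}(e^{v_m-v_n}-1)\le S(v):=\tfrac12\sum_n\big[A_n(e^{-2v_n}-1)+B_n(e^{2v_n}-1)\big].$$
The update (3) minimizes $S$ over the feasible steps. Concavity and $\psi_n(0)\ge0$ imply $A_n\le\psi_n$, so $\sum_nB_n\le\sum_nA_n\le\Psi$. Now apply $e^u-1\le u+u^2$ for $|u|\le1$. ∎

### B. Optimality Conditions

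In a *refinement step*, each link first selects a rate $\mu_n$ attaining $g_n(p)$. Then (3) is applied to $\Psi_\mu=W-\sum_nw_n\mu_nq_n$, which is admissible by P.1.

**Theorem 3.** *From any initial point, refinement steps never increase $L$, and every limit point of the powers and rates is a KKT point. For fixed rates the whole sequence converges.*

*Proof.* Let $\chi(x,\mu)$ be the maximum of $-\nabla\Psi_\mu(x)\cdot v$ over feasible steps with $\|v\|_\infty\le1$. It is continuous in $x$, and it vanishes exactly when the KKT conditions for the powers hold. At the selected rates, $\Psi_\mu(x)=L(x)$ and $\chi\le2L(x)$. Lemma 1, applied to the maximizing step scaled by $\chi/(8L(x))$, gives
$$L(x^+)\le\Psi_\mu(x^+)\le L(x)-\frac{\chi^2}{16L(x)}.$$
Hence $\chi\to0$ along the iteration. The rate sets are finite and optimality of a rate is a closed condition, so limit points are KKT points.

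For fixed rates we use [16, Th. 2.9]. It applies to $f$ equal to an analytic function plus the indicator of a compact box, and gives convergence under two conditions:

- each step $v$ decreases $f$ by at least a constant times $\|v\|^2$;
- at the new point, $f$ has a subgradient of norm $O(\|v\|)$.

Each $A_n+B_n$ is either identically zero, in which case $x_n$ never moves, or bounded away from zero on the box. Thus $S$ is uniformly strongly convex in the moving coordinates, which gives the first condition. Since $v$ minimizes $S$, the vector $\nabla L(x^+)-\nabla S(v)$ is a subgradient of $f$ at $x^+$. Its norm is $O(\|v\|)$ because $\nabla S(0)=\nabla L(x)$. ∎

### C. Two Relaxations

By Theorem 1, the starting point of the refinement matters. We obtain it from one of two convex problems. Both use
$$K=D/\ln^2D>1,\qquad a=D/\ln K,$$
so that $a=(1+o(1))\rho(R)$ and $K=o(a)$.

*Relaxation 1 (single price).* Let $p_n^c=(P_n^{\min}P_n^{\max})^{1/2}$. Keep the terms with $y_j(p^c)\le R$ and discard the others. Starting from $p^c$, apply (3) to
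$$\Psi=\sum_{j\text{ kept}}c_j\frac{\ln(1+Ky_j)}{\ln(1+K)}. \tag{4}$$
This function is convex in $x$. The negatives of its summands are utilities of the class treated in [4].

*Relaxation 2 (mixed strategies).* Let $J=\lceil D^2\rceil$. Link $m$ holds a distribution $\xi_m$ on $J+1$ equally spaced values from $\ln P_m^{\min}$ to $\ln P_m^{\max}$. Define
$$\varphi_j(x)=\min(a,Ky_j(x)),\qquad C_j(\xi)=\min\mathbb E\varphi_j(X),\qquad C=\sum_jc_jC_j,$$
where the minimum is over all random vectors $X$ with marginals $\xi_m$. Mixing joint laws shows that $C_j$ is convex.

For $j\in\mathcal J_n$, link $n$ obtains $C_j$ and a subgradient from a linear program of polynomial size. Indeed, $\varphi_j=\min_{B\in\{0,1\}}\{aB+Ky_j(1-B)\}$, and the expectation of the expression in braces involves only the laws of the triples $(B,X_n,X_m)$. Any such laws that agree on $(B,X_n)$ extend to a joint law, by conditional independence.

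If $\varphi_j\equiv a$ on $\Pi$, put $\delta_{jm}=0$ for all $m$. Otherwise put $\delta_{jn}=K\max_\Pi y_j$, and $\delta_{jm}=Kb_j\max_\Pi r_{nm}$ for $m\ne n$. Let $V_m=\sum_jc_j\delta_{jm}$.

The links start from uniform distributions and perform $T=\lceil R^5\rceil$ steps of exponential weights. In each step, link $m$ collects its block $\lambda_m$ of a subgradient of $C$. It multiplies $\xi_m$ entrywise by
$$\exp\big(-\sqrt{8\ln(J+1)/T}\;\lambda_m/V_m\big)$$
and normalizes. If $V_m=0$, it does nothing.

Let $\bar\xi_m$ be the average of the $T$ distributions used, and $Q_m$ its quantile function. The output is the trimmed mean
$$x_m=\frac1{1-\tau}\int_0^{1-\tau}Q_m(\theta)\,d\theta,\qquad\tau=\frac1{1+a}. \tag{5}$$
Relaxations by marginals, rounded through common quantiles, are known from metric labeling [17].

### D. The Scheduling Algorithm

The algorithm, summarized in Table I, runs one relaxation and then refines. The following is our main result.

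**Theorem 4.** *Under Assumptions 1–3, for all gains and weights:*

*(a) Relaxation 1 reaches $L\le(2+o(1))\rho(R)L^*$ in $O(\ln^3R)$ rounds.*

*(b) Relaxation 2 reaches $L\le(1+o(1))\rho(R)L^*$ in $O(R^5)$ rounds.*

*In both cases the bound persists under refinement, and every limit point is a KKT point. For fixed rates, the powers converge to an equilibrium of the game in [1] that satisfies the bound.*

*Proof.* See Appendices A and B for (a) and (b). The rest follows from Theorem 3 and [1, Th. 5]. ∎

### E. Implementation Issues and Stability

In Relaxation 1, each $\psi_n$ depends only on $z_n$. Hence $A_n=z_n\psi_n'(z_n)$ and
$$B_n=p_n\sum_{m\ne0,n}G_{mn}\phi_m,\qquad\phi_m=\frac{\psi_m'(z_m)}{G_{mm}p_m}.$$
Each link therefore broadcasts a single price and needs only the gain-weighted sum of the others. This is the signalling pattern proposed in [1], and we assume that the measurements are exact. Relaxation 2 and the refinement use separate messages between neighbors.

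**Remark 1.** Switching off can be allowed when the interference-to-noise ratios are bounded. Suppose $\sum_{m\ne0,n}G_{nm}P_m^{\max}\le I\sigma_n^2$ for all $n$, with $I>e$. Raising every $p_m$ to at least $P_m^{\max}/(I\ln I)$ multiplies each $z_n$, and hence $\underline L$, by at most $1+1/\ln I$. Appendices A and B compare the output only with $\underline L$. So the ratios in (a) and (b) hold with $R=I\ln I$, even against an optimum that uses zero powers.

**Remark 2.** Let $g$ lie in the convex hull of the achievable goodput vectors. Then $L^*\le\sum_nw_n(\hat\mu_n-g_n)$. A scheduler of ratio $\rho'$ therefore satisfies, for all weights,
$$\sum_nw_ng_n(p)\ge\sum_nw_n\tilde g_n,\qquad\tilde g_n=\hat\mu_n-\rho'(\hat\mu_n-g_n).$$
This is the property of the scheduler used in the drift argument of [3]. Suppose $\tilde g\ge0$, arrivals are i.i.d. with finite variance, and the scheduler runs in every slot with backpressure weights. Then all arrival rates that can be routed with strict slack under the link capacities $\tilde g_n$ are stabilized.

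## VI. Optimality of the Ratio

The first lower bound allows unlimited messages and computation, unique identifiers, shared randomness, and knowledge of $N$. Its proof is an indistinguishability argument of the kind used in [19].

**Theorem 5.** *For every large $R$ and every $T\ge1$, there is a network with equal weights, one common fixed rate and $N=e^{O_R(T)}$ links such that*
$$L^*\le(1+o(1))\,W/\rho(R),$$
*while every distributed algorithm with $T$ rounds has $\mathbb EL\ge(1-o(1))W$ for some assignment of identifiers.*

*Proof.* See Appendix C. ∎

The constant in Theorem 4(b) is therefore optimal among algorithms with $o(\ln N)$ rounds. Moreover, just where our guarantee stops being informative, no such algorithm can guarantee a constant fraction of the optimal goodput.

A *unique game* is a bipartite graph $(\mathcal U,\mathcal V,E)$ with a permutation $\pi_e$ of a label set on each edge. A labeling $\lambda$ satisfies $e=(u,v)$ if $\lambda(u)=\pi_e(\lambda(v))$. The value of the game is the largest fraction of edges that can be satisfied. The Unique Games Conjecture [12], [13] states that for every $\eta>0$ there is a finite label set for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$.

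**Theorem 6.** *Assume the Unique Games Conjecture. There is an absolute constant $c>0$ such that, for every sufficiently large fixed $R$, approximating $L^*$ within $c\rho(R)$ is NP-hard. This holds even with one common fixed rate.*

*Proof.* See Appendix D. ∎

The reduction follows the framework of [20] and uses a cyclic shift of levels, as in [21]; see also [22]. In those deletion problems a single arc enforces a constraint. A fading link feels only an average of its interferers, so a different test is needed. Its analysis adapts the Maurey–Pisier path argument [23], and its use of rare violations resembles the treatment of vertex expansion in [24]. The best constant $c$ remains open.

## VII. Appendix

### A. Proof of Theorem 4(a)

On $\Pi$ we have $1/R\le y_j(p)/y_j(p^c)\le R$. A discarded term therefore has $y_j^*>1$, so $\min(1,y_j)\le2y_j^*/(1+y_j^*)$ everywhere.

A kept term has $y_j^*\le R^2$. For $0<y\le R^2$,
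$$\min(1,y)\le\frac{\ln(1+Ky)}{\ln(1+K)}\le\rho_1\frac y{1+y},\qquad\rho_1=1+\frac{K+2D}{\ln(1+K)}.$$
The first inequality follows from concavity and monotonicity. The second follows from $(1+1/y)\ln(1+Ky)\le\ln(1+K)+2D+K$. Let $\Psi^*$ be the minimum of (4). Since $\rho_1\ge2$, P.2 shows that
$$\Psi(p)\le(1+\epsilon)\Psi^*\quad\Longrightarrow\quad L(p)\le(1+\epsilon)\rho_1\underline L(p^*).$$
Note that $\rho_1=(2+o(1))\rho(R)$.

It remains to count the steps. Let $\hat x$ minimize $\Psi$, let $0<\epsilon\le1$, and put $t=\epsilon/(12D^2)$. Convexity and Lemma 1 with $v=t(\hat x-x)$ give
$$\Psi(x^+)\le\Psi(x)-t(\Psi(x)-\Psi^*)+\tfrac13t\epsilon\,\Psi(x).$$
So the positive part of $\Psi-\Psi^*/(1-\epsilon/3)$ is multiplied by at most $1-\epsilon/(18D^2)$ in each step. Starting from $\Psi\le\kappa\Psi^*$, the bound $(1+\epsilon)\Psi^*$ is reached within $\lceil18D^2\epsilon^{-1}\ln(2\kappa/\epsilon)\rceil$ steps.

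Concavity gives $\Psi(p^c)\le R\Psi^*$. The iteration does not depend on $\epsilon$, so we may apply this count first with $(\kappa,\epsilon)=(R,1)$ and then with $(2,D^{-1/2})$. The total is $O(D^3)$. ∎

### B. Proof of Theorem 4(b)

*Value of the relaxation.* Round $\ln p^*$ up to the grid to obtain $x^\circ$. This multiplies each $y_j$ by at most $e^{1/D}$. Since $\min(a,Ky)\le(a+K)y/(1+y)$,
$$\Phi:=\sum_jc_j\varphi_j(x^\circ)\le e^{1/D}(a+K)\underline L(p^*). \tag{6}$$

*Convergence.* Changing $x_m$ alone changes $\varphi_j$ by at most $\delta_{jm}$. So moving a mass $\epsilon$ within $\xi_m$ changes $C_j$ by at most $\epsilon\delta_{jm}$. All entries of the iterates are positive, and therefore the entries of $\lambda_m$ differ by at most $V_m$.

If $\varphi_j\not\equiv a$, then
$$\sum_m\delta_{jm}\le2K\max_\Pi y_j\le2R^2\min_\Pi\varphi_j .$$
Hence $\sum_mV_m\le2R^2\Phi$.

For linear losses of range $V_m$ on $J+1$ actions, exponential weights with the stated step size has regret at most $V_m\sqrt{T\ln(J+1)/2}$ [18, Th. 2.2]. Sum this over $m$, comparing with the point masses at $x^\circ$. Convexity of $C$ gives
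$$C(\bar\xi)\le\Big(1+2R^2\sqrt{\ln(J+1)/(2T)}\Big)\Phi=(1+o(1))\Phi. \tag{7}$$

*Rounding.* We claim that the vector (5) satisfies, for every term,
$$\min(1,y_j(x))\le C_j(\bar\xi)/(1-\tau). \tag{8}$$
Together with P.2, (6) and (7), this proves (b).

Let $j\in\mathcal J_n$ and write $y_j(x)=\sum_{m\ne n}\alpha_me^{x_m-x_n}$ with $\alpha_m\ge0$. The sum includes the noise, with $x_0=X_0=Q_0=0$. Let $X$ attain $C_j(\bar\xi)$, and let $E$ be the event $Ky_j(X)\le a$. Put $\eta=1-\mathbb P(E)$ and $\zeta=\mathbb E[y_j(X)1_E]$. Then
$$C_j(\bar\xi)=a\eta+K\zeta.$$
If $\eta\ge\tau$, then (8) holds because $a\tau=1-\tau$.

Let $\eta<\tau$, and let $Q_m'$ be the quantile function of $X_m$ given $E$. The unconditional and conditional distribution functions satisfy $(1-\eta)F'\le F\le(1-\eta)F'+\eta$. Therefore
$$Q_m((1-\eta)s)\le Q_m'(s)\le Q_m((1-\eta)s+\eta).$$
The rearrangement inequality gives $\mathbb E[e^{X_m-X_n}\mid E]\ge\int_0^1e^{Q_m'(s)-Q_n'(s)}ds$. Substitute $\theta=(1-\eta)s$, shorten the range of integration, and apply Jensen's inequality to each summand:
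$$\zeta\ge\sum_m\alpha_m\int_0^{1-\tau}e^{Q_m(\theta)-Q_n(\theta+\eta)}d\theta\ge(1-\tau)e^{-\Delta}y_j(x).$$
Here
$$(1-\tau)\Delta=\int_0^{1-\tau}\big(Q_n(\theta+\eta)-Q_n(\theta)\big)d\theta=\int_0^\eta\big(Q_n(1-\tau+\theta)-Q_n(\theta)\big)d\theta\le\eta D.$$
If $\Delta\le\ln K$, then $y_j(x)\le K\zeta/(1-\tau)$. Otherwise $1<\Delta/\ln K\le a\eta/(1-\tau)$. In both cases (8) follows. ∎

### C. Proof of Theorem 5

Put $M=\lceil\ln D\rceil$, $d=2M^2$, $b=dMD$ and $k=\lfloor D/\ln b\rfloor=(1-o(1))\rho(R)$. Let $m_0=(2d)^{T+5}$ and $N_0=16Mm_0^2$.

*The base graph.* Draw $d$ independent uniform permutations of $N_0$ vertices, with an arc from each vertex to each of its images. With positive probability, both of the following hold.

(i) *Any set of $N_0/M$ vertices sends an arc to any other such set.* One pair of sets fails with probability at most $(1-1/M)^{dN_0/M}\le e^{-2N_0}$, and there are at most $4^{N_0}$ pairs.

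(ii) *For all but a fraction $1/M$ of the vertices, the undirected ball of radius $T+3$ is a tree.* Exploring one ball exposes fewer than $m_0$ arcs. Each returns to a known vertex with probability at most $m_0/(N_0-m_0)$. So the expected fraction of exceptions is at most $1/(8M)$, and Markov's inequality applies.

Fix such a graph. We define two networks on the links $(v,i)$, $i\in\{0,\dots,k-1\}$. For each arc $u\to v$, link $(u,i)$ interferes with $(v,i)$ in network $\mathsf A$, and with $(v,i+1\bmod k)$ in network $\mathsf B$. Self-interference and repetitions are ignored. Cross gains equal $M$, direct gains equal $1$, the noise is $1/D$, the rate is $\ln2$, and powers lie in $[1,R]$.

*Network $\mathsf B$ has small loss.* With $p_{(v,i)}=b^i$, every link with $i\ge1$ has $z\le dM/b+1/D=2/D$. By (2), $L^*\le(1/k+2/D)W$.

*Network $\mathsf A$ always has large loss.* Call a link dominant if its power exceeds that of each of its interferers. Any other link has $q\le1/(1+M)$. Suppose that for some $i$ there are $2N_0/M$ dominant links, and split them into halves by power. By (i), an arc leads from the upper half to the lower half, which is a contradiction. Hence every allocation has $L\ge(1-3/M)W$.

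*Comparison.* Assign the identifiers by a uniformly random bijection. After $T$ rounds, the outage probability of a link is determined by the algorithm's random bits and the labelled ball of radius $T+2$ around the link. If $v$ is not exceptional in (ii), the balls around $(v,i)$ in the two networks are isomorphic. The expected outages are then equal. So $\mathbb EL\ge(1-4/M)W$ in $\mathsf B$, and some assignment of identifiers attains at least this value. ∎

### D. Proof of Theorem 6

Auxiliary symbols in this proof are local to it. Let $s=10^6$, let $k$ be a large odd integer, and identify $\mathbb Z_k$ with $\{0,\dots,k-1\}$.

**Step 1: a coupling of levels.** Put $H=\sum_{1\le j<k/2}1/j$. Let $U$ take each of the values $\pm j$, $1\le j<k/2$, with probability $1/(2Hj^2)$, and the value $0$ otherwise. Then $\mathbb E|U|=1$.

Let $y$ be uniform on $\mathbb Z_k$, independent of $U$, and let $y'=y+U\bmod k$. A rotation by $j$ moves at most $|j|$ points into an interval, so
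$$\mathbb P(\min(y,y')<t)\le(t+1)/k\qquad(0\le t<k).$$
We can therefore draw a uniform $x\in\mathbb Z_k$, using only $\min(y,y')$ and fresh randomness, such that $x\le\min(y,y')+1$. The pairs $(x,y)$ and $(x,y')$ have the same law, and always
$$x\le y+1. \tag{9}$$

Let $e(y)\in\mathbb R^{k-1}$ list the orthonormal functions $\sqrt2\cos\theta y$ and $\sqrt2\sin\theta y$, for $\theta=2\pi j/k\in(0,\pi)$. Let $\Theta$ multiply the plane of frequency $\theta$ by $\theta$. Define the matrices $P$ and $O$ by
$$P=\mathbb E[e(y)e(x)^{\mathsf T}],\qquad e(y-s)=Oe(y).$$
Then $\|P\|\le1$, and $O$ rotates each plane by the angle $s\theta$.

Using $1-\cos u\ge2u^2/\pi^2$ on $[0,\pi]$, we get
$$\mathbb E(1-\cos\theta U)\ge\frac1H\Big\lfloor\frac\pi\theta\Big\rfloor\frac{2\theta^2}{\pi^2}\ge\frac\theta{\pi H}.$$
For $h=c\cdot e$ with $c\in\mathbb R^{k-1}$, it follows that
$$\frac2{\pi H}\,c^{\mathsf T}\Theta c\le\mathbb E(h(y)-h(y'))^2\le4\,\mathbb E\operatorname{Var}(h(y)\mid x)=4c^{\mathsf T}(I-PP^{\mathsf T})c.$$
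With $\Sigma=(I-PP^{\mathsf T})^{1/2}$, this reads
$$\Theta\preceq2\pi H\,\Sigma^2. \tag{10}$$

**Step 2: a Gaussian inequality.** Let $Y,Z$ be independent standard Gaussian vectors in $(\mathbb R^{k-1})^n$, on which the matrices act blockwise. Put $X=P^{\mathsf T}Y+(I-P^{\mathsf T}P)^{1/2}Z$. For measurable $g,g'$ with values in $[0,1]$, define
$$\beta=\mathbb E[g(X)(1-g'(Y))],\qquad\beta'=\mathbb E[(1-g(X))g'(Y)].$$
We claim that
$$\mathbb E[g'(Y)(1-g'(OY))]\le22\sqrt s\,(k\beta+\beta'). \tag{11}$$

Let $F(Y)=\mathbb E[g(X)\mid Y]$. It is smooth, since (10) implies $\|P\|<1$. Because $P^{\mathsf T}\Sigma=(I-P^{\mathsf T}P)^{1/2}P^{\mathsf T}$, moving $Y$ by $\Sigma v$ has the same effect on $X$ as moving $Z$ by $P^{\mathsf T}v$. Hence
$$\nabla F\cdot\Sigma v=\mathbb E[g(X)\,Z\cdot P^{\mathsf T}v\mid Y].$$
Where $F>0$, apply Jensen's inequality under the density $g(X)/F$. For $\|v\|\le1$ and $\lambda>0$ it gives $\exp(\lambda\nabla F\cdot\Sigma v/F)\le e^{\lambda^2/2}/F$. Optimizing over $\lambda$ and $v$,
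$$\|\Sigma\nabla F\|\le F\sqrt{2\ln(1/F)}. \tag{12}$$

Let $\chi$ be $\ln(kF)/\ln(k/2)$ truncated to $[0,1]$, and let $\mathcal E=\{1/k\le F\le1/2\}$. Pointwise,
$$\chi\le kF,\qquad1-\chi\le2(1-F),\qquad1_{\mathcal E}\le kF(1-g')+2(1-F)g'.$$
So both $\mathbb P(\mathcal E)$ and $\mathbb E[\chi(1-g')+(1-\chi)g']$ are at most $k\beta+2\beta'$. For numbers in $[0,1]$ we have $u_1(1-u_4)\le u_1(1-u_2)+|u_2-u_3|+u_3(1-u_4)$. Thus the left side of (11) is at most
$$k\beta+2\beta'+\mathbb E|\chi(OY)-\chi(Y)|. \tag{13}$$

To bound the last term, we join $Y$ to $OY$ by a path whose velocity is independent of its position. Identify each plane with $\mathbb C$, so that $O$ multiplies by $e^{\mathrm i\omega}$, where $\omega=s\theta\bmod2\pi$. In each plane of each block take fresh independent standard planar Gaussians $Z_1,Z_2$, and put
$$Y_t=\sqrt{1-\tfrac\omega{2\pi}}\;e^{\mathrm i\omega t}Z_1+\sqrt{\tfrac\omega{2\pi}}\;e^{\mathrm i(\omega-2\pi)t}Z_2,\qquad0\le t\le1.$$
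Each $Y_t$ is standard Gaussian, and $Y_1=OY_0$. The velocity $\dot Y_t$ is independent of $Y_t$, because
$$(1-\tfrac\omega{2\pi})\,\omega+\tfrac\omega{2\pi}(\omega-2\pi)=0.$$
Its variance per real coordinate is $\omega(2\pi-\omega)\le2\pi s\theta$. By (10), its covariance is at most $4\pi^2sH\Sigma^2$.

For almost all $t$,
$$\Big|\frac d{dt}\chi(Y_t)\Big|\le1_{\mathcal E}(Y_t)\,\frac{|\nabla F(Y_t)\cdot\dot Y_t|}{F(Y_t)\ln(k/2)}.$$
Integrating and using (12), we obtain for large $k$
$$\mathbb E|\chi(OY)-\chi(Y)|\le2\pi\sqrt{sH}\,\frac{\sqrt{2\ln k}}{\ln(k/2)}\,\mathbb P(\mathcal E)\le10\sqrt s\,(k\beta+2\beta').$$
With (13), this proves (11).

**Step 3: functions of low influence.** Every $h:\mathbb Z_k^n\to[0,1]$ is a multilinear polynomial in $e(y_1),\dots,e(y_n)$. Its influence $\operatorname{Inf}_r^{\le d}(h)$ is the sum of the squared coefficients of the monomials of degree at most $d$ that involve coordinate $r$. Influences are convex in $h$, are at most $1$, and sum to at most $d$. Let $Th$ be the average of $h$ after each coordinate is resampled independently with probability $\delta$.

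We use the invariance principle [25, Th. 3.20] in the following form. *For all $k$ and all $\delta,\epsilon\in(0,1)$ there are $d$ and $\kappa>0$, independent of $n$, such that the following holds. If $\operatorname{Inf}_r^{\le d}(h)\le\kappa$ for all $r$, then the polynomial of $Th$, evaluated at a standard Gaussian vector, is within $\epsilon$ in $L^2$ of its truncation to $[0,1]$.* We call such an $h$ *regular*.

Let $(x,y)$ now consist of $n$ independent copies of the pair from Step 1. The expected product of two multilinear polynomials depends only on the cross-covariance within a block. That is $P$ or $O$, in both the discrete and the Gaussian setting. Truncation changes each of the three expectations in (11) by at most $2\epsilon$. With $\epsilon$ small enough in terms of $k$, regular $h,h'$ therefore satisfy
$$\begin{aligned}\mathbb E[Th'(y)(1-Th'(y-s))]\le{}&22\sqrt s\,\Big(k\,\mathbb E[Th(x)(1-Th'(y))]\\&\qquad+\mathbb E[(1-Th(x))Th'(y)]\Big)+\frac1k.\end{aligned} \tag{14}$$
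Here $y-s$ is taken coordinatewise modulo $k$.

**Step 4: the network.** Put $b=k^3$ and $\delta=b^{-k-s}/4$. Fix $d,\kappa$ as in Step 3, and choose
$$0<\eta<\min\{\delta,\ \kappa^2/(4k^2d)\}.$$
Take a unique game for this $\eta$, with labels $1,\dots,n$ and no isolated vertices.

For $u\in\mathcal U$ and $y\in\mathbb Z_k^n$, define a random index $\Lambda(u,y)\in\mathcal V\times\mathbb Z_k^n$ as follows. Choose a uniform edge $(u,v)$ at $u$, with permutation $\pi$. Form the string $y\circ\pi$ and resample each coordinate with probability $\delta$. Output $v$ and the resulting string.

Let $u$ be the left end of a uniform edge. Using independent evaluations of $\Lambda$, define two distributions on pairs of indices:
$$\mathsf A:\ (i,j)=(\Lambda(u,y),\Lambda(u,x)),\qquad\mathsf B:\ (i,j)=(\Lambda(u,y),\Lambda(u,y-s)).$$
All four marginals equal one distribution $\nu$. Let $A_{ij}$ and $B_{ij}$ be the conditional probabilities of $j$ given $i$.

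Each index $i$ has a main link with power $p_i$ and an auxiliary link with power $p_i'$. Powers lie in $[1,b^{k-1}]$ and all rates are $\ln2$. Gains and noise are specified by
$$z_i=\frac1{bp_i}\Big(1+p_i'+\frac1b\sum_{j\ne i}A_{ij}p_j\Big),\qquad z_i'=\frac1{bp_i'}\Big(1+b^s\sum_jB_{ij}p_j\Big).$$
The main link has weight $k^2\nu_i$ and the auxiliary link has weight $\nu_i$. We measure $L$ in units of $\ln2$. For fixed $k$, the construction takes polynomial time.

**Step 5: games of value at least $1-\eta$.** Let $\lambda$ be an optimal labeling. For $i=(v,y)$ put $f_i=y_{\lambda(v)}$ and $p_i=p_i'=b^{f_i}$.

In either distribution, except with probability $2(\eta+\delta)\le b^{-k-s}$, both edges are satisfied and neither relevant coordinate is resampled. In that case $f_j\le f_i+1$ under $\mathsf A$, by (9). Under $\mathsf B$, either $f_i<s$ or $f_j=f_i-s$. Hence
$$\mathbb Ez_i\le4/b,\qquad\mathbb E[z_i'1_{\{f_i\ge s\}}]\le3/b,\qquad\mathbb P(f_i<s)=s/k.$$
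By (2), $L^*\le(s+5)/k$.

**Step 6: games of value at most $\eta$.** Suppose that some allocation has $L\le1/4$, and put $f_i=\lfloor\log_bp_i\rfloor$. By (2),
$$\mathbb P(z_i>1)\le1/(2k^2),\qquad\mathbb P(z_i'>1)\le1/2.$$

If $z_i\le1$, Markov's inequality gives $\mathbb P_{\mathsf A}(p_j>b^3p_i\mid i)\le1/b$. Thus $\mathbb P_{\mathsf A}(f_j>f_i+3)\le k^{-2}$. Since $f_i$ and $f_j$ have the same mean,
$$\mathbb E_{\mathsf A}(f_j-f_i-3)^+\le1/k,\qquad\mathbb E_{\mathsf A}(f_i+3-f_j)^+\le4. \tag{15}$$

If both $z_i\le1$ and $z_i'\le1$, then $\sum_jB_{ij}p_j\le b^{1-s}p_i'\le b^{2-s}p_i$. So under $\mathsf B$ we have $p_j\le b^{3-s}p_i$ with probability at least $\frac12-\frac1{2k^2}-\frac1b\ge\frac13$. Therefore
$$\mathbb E_{\mathsf B}(f_i-f_j)^+\ge(s-3)/3. \tag{16}$$

Let $h_{u,t}(y)$ be the fraction of the edges $(u,v)$ at $u$ with $f_{(v,\,y\circ\pi)}\ge t$. Then $Th_{u,t}(y)=\mathbb P(f_{\Lambda(u,y)}\ge t)$. Call $u$ regular if all $h_{u,t}$ are regular.

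For regular $u$, apply (14) with $h=h_{u,t+3}$ and $h'=h_{u,t}$, and sum over $t=1,\dots,k-1$. The left sides add up to $\mathbb E_{\mathsf B}[(f_i-f_j)^+\mid u]$. The two sums on the right are at most the two expectations in (15), conditioned on $u$. Averaging over $u$,
$$\mathbb E_{\mathsf B}(f_i-f_j)^+\le110\sqrt s+1+k\,\mathbb P(u\text{ is not regular}).$$
As $s=10^6$, comparison with (16) shows that $u$ is not regular with probability greater than $1/k$.

Label each such $u$ by a coordinate $r$ with $\operatorname{Inf}_r^{\le d}(h_{u,t})>\kappa$ for some $t$. By convexity, on at least a fraction $\kappa/2$ of the edges $(u,v)$ at $u$, the coordinate $\pi^{-1}(r)$ has influence at least $\kappa/2$ on the function $1\{f_{(v,\cdot)}\ge t\}$. Each $v$ has at most $2kd/\kappa$ coordinates with this property for some $t$. Label $v$ by one of them at random. The expected fraction of satisfied edges is at least $\kappa^2/(4k^2d)>\eta$, which is a contradiction. Hence $L^*>1/4$.

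The two cases differ by a factor of at least $k/(4(s+5))$. Given $R$, take the largest odd $k$ with $k^{3(k-1)}\le R$. Then $k=(1/3+o(1))\rho(R)$, and the theorem follows. ∎

## Tables

**Table I. The distributed scheduling algorithm**

INITIALIZE: each link computes its pairs $(c_j,b_j)$ from P.2.

RELAX, in one of two ways:

- *Single price.* Start at $p^c$ and apply (3) to the function (4) for $O(\ln^3R)$ steps.
- *Mixed strategies.* Run $\lceil R^5\rceil$ steps of exponential weights on $C$, and set the powers by (5).

REPEAT, for as long as desired:

1. **Rate update.** Each link selects a rate attaining $g_n(p)$.
2. **Price update.** Each link $n$ computes the prices $t_{nm}$ of $\Psi_\mu$ and sends them to its interferers.
3. **Power update.** All links apply (3) simultaneously.
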